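# Horizon-Free Online Influence Maximization under the Independent Cascade Model with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization, a learner repeatedly seeds $k$ of the $n$ nodes of a network whose influence probabilities are unknown. For the independent cascade model with node-level feedback, Agarwal, Deolankar and Ghuge (2026) use an $\alpha$-approximate offline oracle to obtain $\alpha$-regret $\widetilde O(\gamma^{-1}n\sqrt T\sum_v d_v^{3/2})$. Here $d_v$ is the in-degree of $v$, and $\gamma$ is a lower bound on the probability that a node resists activation. We ask: *which of these factors are necessary?* For every fixed $\alpha<1$ other than $1-1/e$, we show that the optimal $\alpha$-regret, in the worst case over horizons, is $\widetilde\Theta(n\cdot\mathrm{OPT})$, where $\mathrm{OPT}\le n$ is the optimal spread. The upper bound has no dependence on $T$, $k$, $\gamma$ or the degrees. At $\alpha=1-1/e$, a polynomial-time algorithm has regret $\widetilde O(nk^2\cdot\mathrm{OPT})$, again for all $T$. For every $\alpha\le1$, one call to an ordinary edge-level oracle gives regret $\widetilde O(\mathrm{OPT}\cdot n^{1/3}T^{2/3})$.

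## 1. Introduction

Suppose that a campaign is run many times on one social network. In each run a few individuals are recruited as seeds, and their influence travels along the edges at random. When the transmission probabilities are known, the expected number of people reached is a monotone submodular function of the seed set (Kempe et al., 2003). The greedy algorithm then approximates the best seed set within $1-1/e$, and any larger constant is NP-hard (Feige, 1998).

When the probabilities are unknown, they must be learned from the campaigns themselves. Under *edge-level* feedback, optimistic algorithms have $\widetilde O(\sqrt T)$ regret (Chen et al., 2016; Wang & Chen, 2017). Under *node-level* feedback (Vaswani et al., 2015), the learner sees when each node became active but not which neighbor was responsible. In this model, Zhang et al. (2022) obtained $\widetilde O(\sqrt T)$ regret with an oracle that optimizes over seeds and parameters together. Agarwal et al. (2026) replaced it by an oracle that optimizes over seeds alone, given set-level activation probabilities. For ratios up to that of the greedy algorithm, the bandit algorithm of Pasteris et al. (2024) needs no oracle and has a smaller bound.

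These bounds are stated as growing functions of the horizon, and each also grows with the degrees or with the seed budget. This leads to our main question:

> *How much regret must a learner incur to compete with an $\alpha$ fraction of the optimal spread, given node-level feedback and a standard offline oracle?*

For every fixed $\alpha<1$ except $1-1/e$, we answer this up to logarithmic factors. The price is $\widetilde\Theta(n)$ rounds' worth of optimal spread, whatever the budget.

### 1.1. Problem Setup

**Influence Maximization.** Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges, and let $1\le k\le n$. Given $\mathbf q\in[0,1]^E$, declare each edge $e$ *live* independently with probability $q_e$. In the independent cascade (IC) model, a seed set $A$ activates at step $\tau$ the nodes at live distance $\tau$ from $A$. The *spread* $f(A,\mathbf q)$ is the expected number of nodes activated. It is monotone and submodular in $A$, and multilinear in $\mathbf q$.

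We write $\mathbf p$ for the true probabilities and put $f(A)=f(A,\mathbf p)$. Let $S^*$ be an optimal set of $k$ seeds, and let $\mathrm{OPT}=f(S^*)\in[k,n]$.

**The Online Setting.** In round $t$, the learner picks a set $S_t$ of at most $k$ seeds. A fresh cascade is run, and the learner sees which nodes are activated at each step. The $\alpha$-regret is
$$R_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-f(S_t)\big).$$

**Definition 1.1** (Standard Offline Oracle). An $\alpha$-approximation oracle receives a graph, a budget and a vector of edge probabilities. It returns a feasible seed set whose spread in that instance is at least $\alpha$ times the optimum.

The oracle of Agarwal et al. (2026) must also handle set-level probabilities that come from no IC instance, so Definition 1.1 asks for less. They further assume that $\prod_{u:(u,v)\in E}(1-p_{uv})\ge\gamma$ for all $v$. We make no assumption on $\mathbf p$.

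### 1.2. Main Result and Techniques

Let $\alpha_k=1-(1-1/k)^k$, which is at least $1-1/e+1/(7k)$. Define
$$\Delta=\begin{cases}\alpha_k-\alpha,&\alpha\le1-1/e,\\ 1-\alpha,&\alpha>1-1/e.\end{cases}$$

**Theorem 1.2.** *Given node-level feedback and an $\alpha$-approximation oracle, the following bounds are achievable in polynomial time.*

1. *For every $\alpha\in(0,1]$, with one oracle call on the graph $G$,*
$$R_\alpha(T)=\widetilde O\big(\mathrm{OPT}\cdot n^{1/3}T^{2/3}\big).$$
2. *For every fixed $\alpha\in(0,1)$, simultaneously for all $T$,*
$$R_\alpha(T)=O\big(n\cdot\mathrm{OPT}\cdot\Delta^{-2}\log^7(n/\Delta)\big).$$

**Theorem 1.3** (Informal). *For every fixed $\alpha<1$ and every budget up to a constant fraction of $n$, every algorithm has $\sup_TR_\alpha(T)=\Omega(n\cdot\mathrm{OPT})$ on some instance.*

The table compares the bounds, omitting logarithmic factors. Pasteris et al. (2024) normalize rewards to unit range, so their bound is multiplied by $n$ here.

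| Result | Ratio | $\alpha$-regret |
|---|---|---|
| Agarwal et al. (2026) | $\alpha\le1$ | $\gamma^{-1}n\sqrt T\sum_vd_v^{3/2}$ |
| Pasteris et al. (2024) | $\alpha\le\alpha_k$ | $n\sqrt{nkT}$ |
| Theorem 1.2(1) | $\alpha\le1$ | $\mathrm{OPT}\cdot n^{1/3}T^{2/3}$ |
| Theorem 1.2(2) | $\alpha=1-1/e$ | $\mathrm{OPT}\cdot nk^2$ |
| Theorem 1.2(2) | any other fixed $\alpha<1$ | $\mathrm{OPT}\cdot n$ (tight) |

Note that $\min\{nk^2,n^{1/3}T^{2/3}\}\le\sqrt{nkT}$. Also, $\sum_vd_v^{3/2}\ge n/2$ when no node is isolated. So for each fixed $\alpha<1$, Theorem 1.2 is at least as strong as both earlier bounds at every horizon, up to logarithms.

A horizon-free bound can also be extracted from Pasteris et al. (2024) when $\alpha\le1-1/e$. Subtracting $\Delta T\cdot\mathrm{OPT}$ from their $\alpha_k$-regret and maximizing over $T$ gives $\widetilde O(n^3k/(\Delta\,\mathrm{OPT}))$. The ratio of this bound to ours is $k\Delta(n/\mathrm{OPT})^2$, where $k\Delta\ge1/7$.

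*Remark 1.4* (Scope).

(i) The result does not rely on rounds with negative regret. It also holds for $\mathbb E\sum_t(\alpha\,\mathrm{OPT}-f(S_t))_+$, at the cost of factors logarithmic in $T$.

(ii) For $\alpha\le1-1/e$, Part 2 uses the greedy algorithm and needs no oracle. For larger $\alpha$, it calls the oracle on auxiliary graphs and exploits the fact that such an oracle solves NP-hard problems.

(iii) At $\alpha=1$, no horizon-free bound exists. Two disjoint edges with $k=1$ form a two-armed bandit, which has regret $\Omega(\sqrt T)$ (Auer et al., 2002). In this case, up to logarithms, Part 1 improves on Agarwal et al. (2026) for $T$ up to at least order $n^4$ on graphs without isolated nodes. Their bound is better as $T\to\infty$.

**Our Techniques.** Seeding one node reveals which of its outgoing edges are live, so $n$ rounds yield one sample of every edge. Li et al. (2020) used this observation in an explore-then-commit algorithm. To match the lower bound, however, we can afford only polylogarithmically many samples per edge, and with so few samples the oracle overfits.

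For example, suppose that very many nodes each reach a valuable hub with probability $1/(10k)$. With $N\ll k$ samples, some $k$ of these edges have empirical probability at least $1/N$. Their tails appear to activate the hub almost surely, although the true probability is at most $1/10$.

Our main technical result says that all substantial overfitting can be fixed as in this example: *adding a few nodes recovers the estimated value*. The proof has two ingredients. A variance lemma bounds the sensitivity of a set's spread by that set's largest marginal gain. A stability lemma then uses a potential over all supersets, in which a set with a large marginal gain is charged to the set obtained by taking that gain.

The missing nodes must themselves be found from data, and this search can overfit too. We show that each attempt with fresh data halves the number of nodes still missing.

## 2. Our Algorithm

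We call our algorithm NODE-REPAIR. The following theorem, proved in Section 3, gives its guarantee and implies Theorem 1.2.

**Theorem 2.1.** *Let $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Given an $\alpha$-approximation oracle, NODE-REPAIR explores for*
$$T_0=O\big(n\,\varepsilon^{-2}\log^7(n/(\varepsilon\delta))\big)$$
*rounds and then plays a fixed seed set $\widehat S$. With probability at least $1-\delta$,*
$$f(\widehat S)\ge(\alpha-\varepsilon)\,\mathrm{OPT}.$$
*The algorithm makes one oracle call and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. The guarantee on $\widehat S$ also holds if the oracle call is replaced by any $\alpha$-approximate maximization of the function $\tilde f_0$ defined below.*

### 2.1. Algorithm Overview

We use the parameters
$$L=\lfloor\log_2k\rfloor+1,\qquad \eta=\frac{\varepsilon}{8L+10},\qquad K=4\lceil\ln(1/\eta)\rceil,\qquad \ell=\ln\frac{2n}{\eta\delta},$$
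and the scales $\mathcal I=\{1,2,4,\dots,2^{L-1}\}$. The subroutine ESTIMATE returns empirical edge probabilities and an estimate of the spread function.

**Algorithm 1** NODE-REPAIR

1. Run ESTIMATE $L+2$ times, obtaining $(\widehat{\mathbf p},\tilde f_0)$, a function $\tilde f_i$ for each $i\in\mathcal I$, and a function $\tilde f_{\rm val}$.
2. Let $S$ be the oracle's output on $(G,k,\widehat{\mathbf p})$, and put $A_0=S$.
3. For each $a\in\mathcal I$, start from $A_a=S$. For $i=a,a/2,\dots,1$, add $Ki/2$ nodes to $A_a$ greedily with respect to $\tilde f_i$, or all remaining nodes if there are fewer.
4. For each $a\in\mathcal I\cup\{0\}$, draw $\lceil\ell/\eta\rceil$ independent uniform subsets of $A_a$ of size $\min\{k,|A_a|\}$. Call these subsets *candidates*.
5. Let $\widehat S$ be the candidate maximizing $\tilde f_{\rm val}$, and play it in all remaining rounds.

The index $a$ is a guess of how many nodes $S$ is missing. Line 3 searches for them, and line 4 restores the budget.

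### 2.2. Parameter Estimation from Node-Level Feedback

Set
$$\Lambda=4\ln(1+n^2),\qquad N=\lceil4480\,\Lambda K\ell^2/\eta^2\rceil,\qquad M=\lceil8n^2(n+1+\ell)/\eta^2\rceil.$$

**Algorithm 2** ESTIMATE

1. For each $u\in V$, play $\{u\}$ for $N$ rounds. Let $\widehat p_{uv}$ be the fraction of these rounds in which $v$ is activated at step 1.
2. Simulate $M$ independent live-edge graphs with probabilities $\widehat{\mathbf p}$. Let $\tilde f(A)$ be the average number of nodes reachable from $A$ in them.
3. Return $(\widehat{\mathbf p},\tilde f)$.

The counts $N\widehat p_e$ are independent binomial variables, and $\tilde f$ is an explicit monotone submodular function. Only line 1 uses rounds, so $T_0=(L+2)nN$. Since $L,K,\Lambda=O(\ell)$, this gives the stated bound on $T_0$. All other steps take polynomial time.

## 3. Regret Analysis

It is convenient to measure errors multiplicatively after a shift. For the analysis only, define
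$$g(A,\mathbf q)=\mathrm{OPT}+f(A,\mathbf q),\qquad g(A)=g(A,\mathbf p),\qquad \tilde g(A)=\mathrm{OPT}+\tilde f(A).$$
The analysis rests on the following lemma, proved in Appendix D. Part (b) says that a set can be overestimated only to the extent that a few additional nodes would make up the difference.

**Lemma 3.1** (Sampling Lemma). *Fix a real $j\in[1,k]$, a family $\mathcal A$ of at most $e^{Kj\ell}$ subsets of $V$, and a set $B\subseteq V$. With probability at least $1-5e^{-\ell}$, the output of ESTIMATE satisfies the following.*

*(a) For all $A\subseteq V$, $\ |\tilde f(A)-f(A,\widehat{\mathbf p})|\le\eta/4$.*

*(b) For each $A\in\mathcal A$, there is a set $Q$ with $|Q|<j$ and $\ \tilde g(A)\le e^{\eta-|Q|/j}\,g(A\cup Q)$.*

*(c) $\tilde g(B)\ge e^{-\eta}g(B)$.*

*Proof of Theorem 2.1.* We apply Lemma 3.1 at most once to each run of ESTIMATE. Each time, $\mathcal A$ and $B$ are determined by randomness independent of that run. We assume that every application succeeds and add up the failure probabilities at the end.

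**Step 1: The oracle's set is missing few nodes.** Apply the lemma to $\tilde f_0$ with $j=\max\{1,k/K\}$, with $B=S^*$, and with $\mathcal A$ the family of all sets of size at most $k$. This is allowed because $|\mathcal A|\le(n+1)^k\le e^{Kj\ell}$.

By (c), $\tilde f_0(S^*)\ge(1-2\eta)\mathrm{OPT}$. By (a) and the oracle's guarantee, $\tilde f_0(S)\ge\alpha\tilde f_0(S^*)-\eta/2$. This is our only use of the oracle, and the same inequality holds for any $\alpha$-approximate maximizer of $\tilde f_0$. Hence $\tilde g_0(S)\ge(1+\alpha-3\eta)\mathrm{OPT}$.

Let $Q$ be the set given by (b) for $A=S$. Either $j=k/K$, or $j=1$ and $Q=\emptyset$. In both cases,
$$g(S\cup Q)\ge e^{K|Q|/k-\eta}\,(1+\alpha-3\eta)\,\mathrm{OPT}.\tag{1}$$

**Step 2: Repair by halving.** We claim that some $a\in\mathcal I\cup\{0\}$ satisfies
$$|A_a|\le k+K|Q|\qquad\text{and}\qquad g(A_a)\ge e^{-4L\eta}g(S\cup Q).\tag{2}$$
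If $Q=\emptyset$, take $a=0$. Otherwise take $a\in\mathcal I$ with $a\le|Q|<2a$. Line 3 adds at most $Ka$ nodes, which gives the size bound.

Consider the pass at scale $i$, which turns the current set $A$ into a set $A'$. Suppose we hold a set $Q'$ with $|Q'|<2i$ that was determined before this pass. At the first pass, $A=S$ and $Q'=Q$. Apply the lemma to $\tilde f_i$ with
$$j=i,\qquad B=A\cup Q',\qquad \mathcal A=\{A\cup D:|D|\le Ki/2\}.$$
We have $(1-1/(2i))^{Ki/2}\le\eta$. So the greedy guarantee (Lemma B.1) and (c) give
$$\tilde g_i(A')\ge(1-\eta)\,\tilde g_i(A\cup Q')\ge e^{-3\eta}g(A\cup Q').$$
By (b), there is a set $Q''$ with $|Q''|<i$ and
$$g(A'\cup Q'')\ge e^{-4\eta}g(A\cup Q').$$
We carry $Q''$ to the next pass. After the pass with $i=1$, the carried set is empty. There are at most $L$ passes, so (2) follows.

**Step 3: Restoring the budget.** Let $C$ be one random candidate drawn from this $A_a$. By Lemma B.1, $\mathbb E\,g(C)\ge e^{-K|Q|/k}g(A_a)$. This loss cancels the gain in (1), and so
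$$\mathbb E\,g(C)\ge e^{-(4L+1)\eta}(1+\alpha-3\eta)\,\mathrm{OPT}.$$
Since $0\le f(C)\le\mathrm{OPT}$, the event $g(C)\ge\mathbb E\,g(C)-\eta\,\mathrm{OPT}$ has probability at least $\eta$. Except with probability $e^{-\ell}$, it therefore holds for some candidate $C^*$.

**Step 4: Validation.** There are $(L+1)\lceil\ell/\eta\rceil\le e^{K\ell}$ candidates. Apply the lemma to $\tilde f_{\rm val}$ with $j=1$, with $B=C^*$, and with $\mathcal A$ the family of candidates. This gives
$$g(\widehat S)\ge e^{-\eta}\tilde g_{\rm val}(\widehat S)\ge e^{-\eta}\tilde g_{\rm val}(C^*)\ge e^{-2\eta}g(C^*).$$
Therefore
$$g(\widehat S)\ge\big(e^{-(4L+3)\eta}(1+\alpha-3\eta)-\eta\big)\mathrm{OPT}\ge\big(1+\alpha-(8L+10)\eta\big)\mathrm{OPT},$$
which says that $f(\widehat S)\ge(\alpha-\varepsilon)\mathrm{OPT}$.

**Removing conditioning.** The total failure probability is at most $(5(L+2)+1)e^{-\ell}\le\delta$. □

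*Proof of Theorem 1.2.* Suppose that line 2 of Algorithm 1 has ratio $\beta$, and take $\delta=\varepsilon$. Each exploration round costs at most $\mathrm{OPT}$, and $\mathbb Ef(\widehat S)\ge(\beta-2\varepsilon)\mathrm{OPT}$. So for all $T$,
$$R_\alpha(T)\le\big(T_0+(\alpha-\beta+2\varepsilon)_+\,T\big)\,\mathrm{OPT}.\tag{3}$$

Part 1 is trivial for $T\le n$. For $T>n$, use (3) with $\beta=\alpha$ and $\varepsilon=(n/T)^{1/3}$.

For Part 2, Lemma C.1 maximizes $\tilde f_0$ with ratio $\beta=\alpha+\Delta$. With $\varepsilon=\Delta/2$, the second term of (3) vanishes.

For Remark 1.4(i), take $\delta=1/(2T)$ instead. Failure then contributes at most $\mathrm{OPT}$ to the expectation. On success, each round after exploration has regret at most $\varepsilon\,\mathrm{OPT}$ in Part 1 and at most zero in Part 2. □

## 4. Lower Bound

We now state Theorem 1.3 precisely. It applies to all algorithms, efficient or not.

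**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$ and $c_\alpha=c\,\alpha^{28}$, and let $n,k,b$ be positive integers with $kb\le c_\alpha n$. Then there is an $n$-node graph such that, for every algorithm and every $T\le c_\alpha n/(1-\alpha)^2$, some $\mathbf p\in(0,1)^E$ satisfies $kb\le\mathrm{OPT}\le6kb/\alpha^8$ and*
$$R_\alpha(T)\ge\tfrac12\,\alpha(1-\alpha)\,T\cdot\mathrm{OPT}.$$

Taking the largest allowed $T$ gives regret $\Omega(\alpha c_\alpha\,n\cdot\mathrm{OPT}/(1-\alpha))$. The parameter $b$ lets this hold at every scale of $\mathrm{OPT}$.

*Proof.* Put $x=\alpha^8$, $h=\lceil4k/x\rceil\le5k/x$ and $\psi(y)=1-e^{-y}$.

The graph has $h$ *hubs*. Each hub points to $2(b-1)$ private leaves with probability $1/2$, so its spread is $b$. The other $n_0$ nodes are *sources*, and each source points to every hub. For small $c$, we have $n_0\ge n/2$ and $\pi:=20k/n_0\le1/2$.

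Each source is independently *good* with probability $\pi$, and *bad* otherwise. Edges from a good source have probability $\psi(1/k)$. Edges from a bad source have probability $\psi(x/k)$.

**Step 1: Spreads.** Define the increasing concave function
$$\phi(j)=k+hb\,\psi\big(x+(1-x)j/k\big).$$
This is the spread of $k$ sources of which $j$ are good. Adding a bad source to fewer than $k$ sources raises the spread by at least $hb\,x/(ek)\ge b$. Adding a hub or a leaf raises it by at most $b$. Hence every feasible set with $j$ good sources has spread at most $\phi(j)$.

It follows that $\phi(0)\le\mathrm{OPT}\le\phi(k)\le6kb/x$. Seeding $k$ hubs shows that $\mathrm{OPT}\ge kb$.

By Chebyshev's inequality, there are at least $k$ good sources with probability at least $15/16$. In that case $\mathrm{OPT}=\phi(k)$. Also $\phi(0)\ge x\phi(k)$ and $1-x\le8(1-\alpha)$. Thus
$$\mathbb E\,\mathrm{OPT}\ge\tfrac12(1+\alpha)\,\phi(k).\tag{4}$$

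**Step 2: Information.** Fix a round $t\le T$. Let $P_u^0$ and $P_u^1$ be the laws of the interaction up to the choice of $S_t$, conditioned on source $u$ being bad and good respectively.

First fix the types of all other sources. The type of $u$ affects a round only if $u$ is seeded, and then only through the hubs activated at step 1. Suppose that $r$ sources are seeded, including $u$. Each unseeded hub is activated exactly when an independent Poisson variable is positive. Its mean is some $y\ge rx/k$ if $u$ is bad, and $y+(1-x)/k$ if $u$ is good.

We have $\mathrm{KL}(\mathrm{Poi}(y)\,\|\,\mathrm{Poi}(y+y'))\le y'^2/(2y)$ for $y'\ge0$. So the round contributes divergence at most
$$\frac{h(1-x)^2}{2kxr}\le\frac\kappa r,\qquad\text{where }\kappa=160(1-\alpha)^2\alpha^{-16}.$$
Let $r_i$ be the number of sources seeded in round $i$. The chain rule and the convexity of divergence give
$$\mathrm{KL}(P_u^0\|P_u^1)\le\kappa\,\mathbb E_{P_u^0}\sum_{i<t:\,u\in S_i}\frac1{r_i}.$$
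Since $\pi\le1/2$, the law $P_u^0$ is at most twice the unconditional law. Summing over $u$ therefore yields $\sum_u\mathrm{KL}(P_u^0\|P_u^1)\le2\kappa t$.

**Step 3: Regret.** Let $J$ be the number of good sources in $S_t$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathbb EJ=\pi\sum_uP_u^1(u\in S_t)\le2\pi k+\pi\sqrt{n_0\kappa t}.$$
For small $c$, this gives
$$\frac{\mathbb EJ}{k}\le\frac{40k}{n_0}+20\sqrt{\frac{\kappa t}{n_0}}\le\frac{\alpha^6}{4}.$$
Hence $x+(1-x)\mathbb EJ/k\le\alpha^6$.

The function $\psi(y)/\sqrt y$ increases on $(0,1]$, because $e^y\le1+2y$ there. By Jensen's inequality,
$$\mathbb Ef(S_t)\le\phi(\mathbb EJ)\le k+\alpha^3hb\,\psi(1)\le\alpha^2\phi(k).$$
The last step uses $2k\le\alpha^2hb\,\psi(1)$.

Together with (4), each round has expected $\alpha$-regret at least $\frac12\alpha(1-\alpha)\phi(k)$. Sum over the rounds, choose an instance whose regret is at least the average, and use $\phi(k)\ge\mathrm{OPT}$. □

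The proof bounds every round separately. Taking $\alpha=1-2\varepsilon$ therefore shows that, for an exact oracle, the exploration length $\widetilde O(n/\varepsilon^2)$ in Theorem 2.1 is also optimal up to logarithms.

## 5. Conclusion

For every fixed $\alpha<1$ other than $1-1/e$, we have shown that the optimal oracle-efficient $\alpha$-regret under node-level feedback is $\widetilde\Theta(n\cdot\mathrm{OPT})$. Two quantitative gaps remain. As $\alpha\to1$, our lower and upper bounds scale as $(1-\alpha)^{-1}$ and $(1-\alpha)^{-2}$. At $\alpha=1-1/e$, maximizing $\tilde f_0$ by exhaustive search removes the factor $k^2$, but we do not know whether a polynomial-time algorithm can. We have not optimized the constants or the logarithmic factors, and we make no claim about practical performance.

## A. Further Related Work

**Learning Seed Sets from Samples.** The explore-then-commit algorithm of Li et al. (2020) has regret $\mathrm{poly}(m)\,T^{2/3}$. Sadeh et al. (2020) show that $O(k\tau\varepsilon^{-2}\log(n/\delta))$ samples of the live-edge graph suffice for $\tau$-step diffusion. They also note that reverse searches remove the factor $\tau$ in the IC model. Both sample bounds are linear in $k$, so using them for exploration would leave a factor $k$ in the regret. Their bound on the variance of the cascade size is the closest precursor of Lemma D.1. Chen et al. (2021) study learning from passively observed cascades.

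**Budget-Independent Offline Algorithms.** Seddighin (2026) and Zhang (2026) remove the factor $k$ from the running time of $(1-1/e-\varepsilon)$-approximation when $\mathbf p$ is known. Zhang reserves a small part of the budget for auxiliary seeds. We also spend part of the budget on auxiliary seeds, but we use them to correct statistical error.

**Sources of the Techniques.** Backward exploration is the basis of the algorithm of Borgs et al. (2014). The idea of bounding influences by the probability that an algorithm queries a variable is due to O'Donnell & Servedio (2007) and Schramm & Steif (2010). Dewan & Muirhead (2021) give entropic versions. Revealing random bits through continuous martingales follows stochastic localization (Eldan, 2013) and its pathwise use on the hypercube (Eldan & Gross, 2020). The change of measure in Section 4 follows Auer et al. (2002).

## B. Preliminaries

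**Submodularity.** The following facts are standard. The first is due to Nemhauser et al. (1978).

**Lemma B.1.** *Let $F$ be nonnegative, monotone and submodular.*

1. *If $A'$ arises from $A$ by $r$ greedy additions, and $|Q|\le j$ with $j\ge1$, then $F(A')\ge(1-(1-1/j)^r)F(A\cup Q)$.*
2. *A uniform $r$-subset $C$ of a nonempty set $A$ satisfies $\mathbb EF(C)\ge(r/|A|)F(A)$.*

For the first fact, each greedy step closes at least a $1/j$ fraction of the gap to $F(A\cup Q)$. For the second, the expected increments along a random ordering of $A$ are nonincreasing. The second fact implies
$$f(Q)\le\max\{1,|Q|/k\}\,\mathrm{OPT}\qquad\text{for all }Q\subseteq V.\tag{5}$$

**Martingales.** Ville's inequality states that a nonnegative continuous supermartingale $Z$ satisfies $\Pr[\sup_tZ_t\ge a]\le\mathbb EZ_0/a$.

Let $W$ be a Brownian motion. The Wright–Fisher equation
$$d\xi=\sqrt{\xi(1-\xi)}\,dW,\qquad \xi(0)=p,$$
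has a unique solution in $[0,1]$ (Yamada & Watanabe, 1971), and this solution is a continuous martingale. Itô's formula gives $\mathbb E[\xi(t)(1-\xi(t))]=e^{-t}p(1-p)$. So $\xi(\infty)$ is Bernoulli with mean $p$, and
$$\mathbb E|\xi(\infty)-\xi(t)|=2\,\mathbb E[\xi(t)(1-\xi(t))]\le e^{-t}/2.\tag{6}$$

## C. Offline Maximization with Slack

**Lemma C.1.** *Fix $\alpha\in(0,1)$. Given an $\alpha$-approximation oracle, $\tilde f_0$ can be maximized over sets of size at most $k$ with ratio $\alpha+\Delta$ in polynomial time.*

*Proof.* If $\alpha\le1-1/e$, the greedy algorithm has ratio $\alpha_k=\alpha+\Delta$ by Lemma B.1. The lower bound on $\alpha_k$ stated in Section 1.2 follows from $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(7k)$.

Now let $\alpha=1-1/e+3\zeta$ with $\zeta>0$. Feige (1998, Section 5) shows that, given a set system on $u$ elements and an integer $r$, it is NP-hard to distinguish between two cases:

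- some $r$ sets cover all elements;
- every $r$ sets cover at most $(1-1/e+\zeta)u$ elements.

Build a graph with one node for each set and $w=\lceil r/\zeta\rceil$ nodes for each element. Join each set to the copies of its elements by edges of probability one. Call the oracle with budget $r$.

In the first case, its answer has spread at least $\alpha wu$. In the second case, every seed set has spread at most $(1-1/e+\zeta)wu+r<\alpha wu$. Spreads in this deterministic instance can be computed exactly, so the oracle decides an NP-hard problem.

The function $M\tilde f_0$ is integer-valued and computable in polynomial time. It can therefore be maximized exactly with polynomially many NP queries, by binary search on the value and then fixing nodes one at a time. The resulting ratio is $1=\alpha+\Delta$. □

## D. Proof of the Sampling Lemma

Let
$$\mu(A,\mathbf q)=\max_{v\in V}\big(f(A\cup\{v\},\mathbf q)-f(A,\mathbf q)\big)$$
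be the largest marginal gain at $A$. We write $\partial_e$ for the derivative in $q_e$. The first ingredient is proved in Section D.1.

**Lemma D.1** (Variance Lemma). *For all $A\subseteq V$ and $\mathbf q\in[0,1]^E$,*
$$\sum_{e\in E}q_e(1-q_e)\big(\partial_ef(A,\mathbf q)\big)^2\le\Lambda\,\big(\mu(A,\mathbf q)+1/n\big)\,f(A,\mathbf q).$$

**Interpolating between $\mathbf p$ and $\widehat{\mathbf p}$.** For each edge $e$, take $N$ Wright–Fisher processes started at $p_e$, with all processes independent. Let $q_e(t)$ be their average. Then $\mathbf q(0)=\mathbf p$. The limit $\mathbf q(\infty)$ has the law of $\widehat{\mathbf p}$, so we identify the two.

By the concavity of $y(1-y)$, the quadratic variation satisfies $d\langle q_e\rangle\le q_e(1-q_e)\,dt/N$. Distinct coordinates have zero covariation, and $g(A,\cdot)$ is multilinear. Hence $g_t(A):=g(A,\mathbf q(t))$ is a continuous martingale with values in $[1,2n]$. By Lemma D.1,
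$$d\langle g(A)\rangle_t\le\frac\Lambda N\big(\mu(A,\mathbf q(t))+1/n\big)\,g_t(A)\,dt.\tag{7}$$

Put $t^*=5\ell$ and $z=2K\ell$, so that $N\ge448\Lambda t^*z/\eta^2$. For $j\in[1,k]$, define
$$\Phi_j(A)=\max_{Q\subseteq V\setminus A}e^{-|Q|/j}g(A\cup Q).$$
Every maximizer has $|Q|<j$. Indeed, if $y=|Q|/j\ge1$, then subadditivity and (5) give
$$g(A\cup Q)\le g(A)+y\,\mathrm{OPT}\le(1+y)g(A)<e^yg(A).$$
In particular, $\Phi_1(A)=g(A)$. The second ingredient is proved in Section D.2.

**Lemma D.2** (Stability Lemma). *For all $A\subseteq V$ and $j\in[1,k]$,*
$$\Pr\big[\exists\,t\le t^*:\ g_t(A)\ge e^{\eta/2}\Phi_j(A)\big]\le e^{1-zj}.$$

*Proof of Lemma 3.1.* We exclude five events, each of probability at most $e^{-\ell}$.

**Simulation error.** By Hoeffding's inequality and a union bound over all sets, (a) fails with probability at most $2^{n+1}e^{-M\eta^2/(8n^2)}\le e^{-\ell}$.

**Truncation error.** Since $|\partial_ef|\le n$, inequality (6) gives
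$$\mathbb E\max_A|f(A,\widehat{\mathbf p})-f(A,\mathbf q(t^*))|\le n^3e^{-5\ell}/2.$$
So this maximum exceeds $\eta/4$ with probability at most $2n^3e^{-5\ell}/\eta\le e^{-\ell}$.

Outside these first two events, $|\tilde g(A)-g_{t^*}(A)|\le\eta/2$ for all $A$. Both quantities are at least 1, so
$$e^{-\eta/2}\le\tilde g(A)/g_{t^*}(A)\le e^{\eta/2}.\tag{8}$$

**Upper tail.** Apply Lemma D.2 to every $A\in\mathcal A$. The total failure probability is at most $e^{Kj\ell}e^{1-2Kj\ell}\le e^{-\ell}$. Together with (8), this proves (b).

**Lower tail.** Let $\theta$ be the first time at which $g_t(\{v\})\ge e^{\eta/2}g(\{v\})$ for some node $v$. By Lemma D.2 with $j=1$, we have $\Pr[\theta\le t^*]\le ne^{1-z}\le e^{-\ell}$.

Until time $\theta$, every single node has spread at most $(2e^{\eta/2}-1)\mathrm{OPT}\le2\,\mathrm{OPT}$ under $\mathbf q(t)$. By submodularity, it follows that $\mu(B,\mathbf q(t))+1/n\le3g_t(B)$.

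Take $s=4z/\eta$. By (7) and Itô's formula, the drift of $g_t(B)^{-s}$ before time $\theta$ is at most $(3s^2\Lambda/N)\,g_t(B)^{-s}$. Since $3s^2\Lambda t^*/N\le z$, we obtain
$$\mathbb E\,g_{t^*\wedge\theta}(B)^{-s}\le e^zg(B)^{-s}.$$
Markov's inequality now gives
$$\Pr\big[\theta>t^*,\ g_{t^*}(B)<e^{-\eta/2}g(B)\big]\le e^{z-s\eta/2}=e^{-z}\le e^{-\ell}.$$
Together with (8), this proves (c). □

### D.1. Proof of the Variance Lemma (Lemma D.1)

Fix a target $w\in V$ and draw a live-edge graph from $\mathbf q$. Explore backward from $w$ as follows. Initially only $w$ is discovered. At step $i$, query the first unqueried edge $e_i$, in a fixed order, whose head is discovered. If it is live, discover its tail. Stop when no such edge remains. An edge $(u,v)$ is queried if and only if $v$ reaches $w$.

Let $\mathcal F_i$ be generated by the first $i$ answers. Let $I$ be the indicator that $A$ does *not* reach $w$, and define the martingale
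$$Y_i=n^{-2}+\mathbb E[I\mid\mathcal F_i].$$
The exploration determines $I$, so the final value is $Y_{\rm end}=n^{-2}+I$.

Let $\nabla_e$ be the value of $I$ with $e$ forced dead, minus its value with $e$ forced live. Put $D_i=\mathbb E[\nabla_{e_i}\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the unqueried edges keep their original product law. Hence
$$\mathbb E[(Y_i-Y_{i-1})^2\mid\mathcal F_{i-1}]=q_{e_i}(1-q_{e_i})D_i^2.\tag{9}$$
All of these objects depend on $w$, which we suppress in the notation.

**Step 1: A bound for one edge.** Fix $e=(u,v)$. If $e$ is never queried, then changing it does not change the exploration, so $\nabla_e=0$. Also, the event $\{e_i=e\}$ belongs to $\mathcal F_{i-1}$. Therefore
$$\partial_ef(A,\mathbf q)=\sum_w\mathbb E\,\nabla_e=\sum_w\mathbb E\sum_i\mathbf 1\{e_i=e\}D_i.$$
In the same way,
$$\sum_w\mathbb E\sum_i\mathbf 1\{e_i=e\}Y_{i-1}=\sum_w\mathbb E\big[\mathbf 1\{v\text{ reaches }w\}(I+n^{-2})\big]\le\mu(A,\mathbf q)+1/n.$$
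The inequality holds because the expected number of nodes reached by $v$ but not by $A$ is the marginal gain of $v$. By Cauchy–Schwarz,
$$(\partial_ef(A,\mathbf q))^2\le\big(\mu(A,\mathbf q)+1/n\big)\sum_w\mathbb E\sum_i\mathbf 1\{e_i=e\}\frac{D_i^2}{Y_{i-1}}.$$
Multiply by $q_e(1-q_e)$, sum over $e$, and use (9). This gives
$$\sum_eq_e(1-q_e)(\partial_ef(A,\mathbf q))^2\le\big(\mu(A,\mathbf q)+1/n\big)\sum_w\mathbb E\sum_i\frac{(Y_i-Y_{i-1})^2}{Y_{i-1}}.\tag{10}$$

**Step 2: A logarithmic potential.** Put $r_i=Y_i/Y_{i-1}-1$, which has conditional mean zero. For every $r>-1$,
$$r-\ln(1+r)\ge\frac{r^2}{2\max\{1,1+r\}}.$$
Since $Y_i\le2$ for all $i$, it follows that
$$\frac{(Y_i-Y_{i-1})^2}{Y_{i-1}}=Y_{i-1}r_i^2\le2\max\{Y_{i-1},Y_i\}\big(r_i-\ln(1+r_i)\big)\le4\big(r_i-\ln(1+r_i)\big).$$
The logarithms telescope, so
$$\mathbb E\sum_i\frac{(Y_i-Y_{i-1})^2}{Y_{i-1}}\le4\,\mathbb E\ln\frac{Y_0}{Y_{\rm end}}\le4\ln(1+n^2)\,\Pr[A\text{ reaches }w].$$
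For the last step, note that $Y_0\le1+n^{-2}$. The ratio $Y_0/Y_{\rm end}$ is thus at most 1 when $I=1$, and at most $1+n^2$ when $I=0$.

Summing over $w$ gives $\Lambda f(A,\mathbf q)$. Substituting this into (10) completes the proof. □

### D.2. Proof of the Stability Lemma (Lemma D.2)

Let $\rho=1/j\in[1/n,1]$ and $s=4zj/\eta$. Then $s\ge4$ and $s\rho\ge2\ln n$. Define
$$\Psi_Q(t)=e^{-2s\rho|Q|}\,g_t(A\cup Q)^s,\qquad\Psi(t)=\sum_{Q\subseteq V\setminus A}\Psi_Q(t).$$
By the definition of $\Phi_j$,
$$\Psi(0)\le\Phi_j(A)^s\,(1+e^{-s\rho})^n\le e\,\Phi_j(A)^s.\tag{11}$$

By (7) and Itô's formula, the drift of $\Psi$ is at most
$$\frac{s^2\Lambda}{2N}\sum_Q\Psi_Q(t)\,\frac{\mu(A\cup Q,\mathbf q(t))+1/n}{g_t(A\cup Q)}.\tag{12}$$
We claim that the sum in (12) is at most $56\rho\Psi(t)$. The terms involving $1/n$ contribute at most $\rho\Psi$, because $g_t\ge1$.

For the remaining terms, write $B=A\cup Q$, and let $v$ attain $\mu(B,\mathbf q(t))$. There are two cases.

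- **Small marginal gain.** Suppose that $g_t(B\cup\{v\})\le e^{4\rho}g_t(B)$. Then $\mu(B,\mathbf q(t))/g_t(B)\le e^{4\rho}-1\le54\rho$. These terms contribute at most $54\rho\Psi$.

- **Large marginal gain.** Otherwise $v\notin B$. Using $\mu(B,\mathbf q(t))\le g_t(B\cup\{v\})$, we get
$$\Psi_Q\,\frac{\mu(B,\mathbf q(t))}{g_t(B)}\le e^{2s\rho-4\rho(s-1)}\,\Psi_{Q\cup\{v\}}\le e^{-s\rho}\,\Psi_{Q\cup\{v\}}\le n^{-2}\,\Psi_{Q\cup\{v\}}.$$
Each set is charged in this way at most $n$ times. These terms therefore contribute at most $\Psi/n\le\rho\Psi$.

This proves the claim. The drift of $\Psi$ is thus at most $\lambda\Psi$, where $\lambda=28s^2\rho\Lambda/N$. So $e^{-\lambda t}\Psi(t)$ is a nonnegative supermartingale, and our choice of $N$ gives $\lambda t^*\le zj$.

Finally, $\Psi(t)\ge g_t(A)^s$ and $s\eta/2=2zj$. Ville's inequality and (11) yield
$$\Pr\big[\exists\,t\le t^*:\ g_t(A)\ge e^{\eta/2}\Phi_j(A)\big]\le\frac{e^{\lambda t^*}\Psi(0)}{e^{2zj}\,\Phi_j(A)^s}\le e^{1-zj}.\qquad\square$$
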